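# Minibatch Softmin Energy Minimization: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The Softmin swarm optimizes by comparing the objective values of its particles, and its theory takes those values to be exact. We ask what the swarm computes when all particles are evaluated on a shared minibatch. For additive gradient noise, we show that beyond an explicit inverse temperature $\beta$, consensus at a minimum becomes a saddle of the averaged energy. For quadratic objectives this energy is exactly a score-matching loss, whose target is the square root of the noise density. The square root persists for general smooth objectives, including non-convex ones under small bounded noise. As $\beta\to\infty$, optimal ensembles of $n\ge\beta^{d/2+\varepsilon}$ particles have local density proportional to $\sqrt\nu$, where $\nu$ is the density of the minibatch minimizer, and the exponent $d/2$ cannot be lowered. The law is the same in every dimension, and for $d\neq2$ it differs from that of the hard minimum that Softmin approximates. For a one-dimensional quadratic with Gaussian noise, the sharp ensemble size is $\sqrt{\beta/8}\,\log\beta$, and a semicircle law separates the square-root regime from classical quantization.

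## 1 Introduction

The swarm method of Anonymous (2026) minimizes $f:\mathbb R^d\to\mathbb R$ by noisy gradient descent on $nJ_\beta$, where

$$J_\beta(\mathbf x)=\sum_{k=1}^n w_kf(x_k),\qquad w_k=\frac{e^{-\beta f(x_k)}}{\sum_j e^{-\beta f(x_j)}}.$$

Each particle follows its own gradient with a learning rate that depends on its value and can change sign. At a stable equilibrium every particle sits at a local extremum of $f$, and consensus at a nondegenerate minimum is stable for all $\beta$. That work uses exact evaluations throughout, and deliberately trains its transformers on the full batch.

With a minibatch, the learning rate and the gradient are computed from the same sample. Their errors are correlated, so a small step size does not average the noise away. What does the swarm minimize then, and where do the minimizers put their particles?

We model a minibatch by the loss

$$\ell(x,\xi)=f(x)-\xi\cdot x,$$

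where the centered random vector $\xi$ is redrawn at each step and shared by all particles. This additive noise model is exact for maximum likelihood in an exponential family. Each step of the swarm then uses an unbiased gradient of the *minibatch Softmin energy*

$$\mathcal J_\beta(\mathbf x)=\mathbb E\sum_{k=1}^n w_k(\xi)\,\ell(x_k,\xi),\qquad w_k(\xi)=\frac{e^{-\beta\ell(x_k,\xi)}}{\sum_je^{-\beta\ell(x_j,\xi)}},\tag{1}$$

and the algorithm is a stochastic-gradient Euler scheme for

$$\mathrm d\mathbf x_t=-n\nabla\mathcal J_\beta(\mathbf x_t)\,\mathrm dt+\sqrt{2\sigma}\,\mathrm dB_t.\tag{2}$$

**Contributions.**

- **Splitting and score matching.** Consensus loses stability at an explicit $\beta_c$ (Theorem 2.1). For quadratic $f$, the energy is an exact score-matching loss, and for Gaussian noise we find its minimizing measure at every $\beta$ (Theorem 2.3).
- **The square-root law.** For general $f$ we compute the optimal energy up to $o(\beta^{-2})$. Every ensemble attaining it has local density proportional to $\sqrt\nu$ (Theorem 3.4). The same holds in the small-noise equilibrium of (2) on a box (Corollary 3.5).
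- **A sharp ensemble size.** In the one-dimensional Gaussian case there are three regimes, and we locate the onset of the last with its exact constant (Theorem 4.1).

All proofs are in Appendix A.

### 1.1 Related work

**Hard and soft quantization.** For $f=|x|^2/2$, replacing Softmin in (1) by the minimum gives the $k$-means objective. Its optimal centers have limiting density proportional to $\nu^{d/(d+2)}$ (Zador, 1982; Bucklew, 1984; Graf & Luschgy, 2000). Replacing it by log-sum-exp gives deterministic annealing (Rose et al., 1990). So does stopping gradients through the weights (Perera et al., 2024). Our stability calculation follows Rose et al., and our Gaussian minimizer parallels reverse water-filling (Cover & Thomas, 2006).

**Equilibrium K-means.** The closest work is He (2024), who proposed the quadratic case of (1) as a clustering objective. Experiments there show that it reduces the crowding of centroids in large clusters. To our knowledge no limiting density was known for this energy, even for quadratic $f$. Theorem 3.4 supplies one.

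**Score matching.** Horn & Gottlieb (2002) expressed a Gibbs-averaged squared distance through $\Delta p/p$, with $p$ a sum of Gaussians. That $\int(\Delta p/p)\,q$ is minimized at $p=\sqrt q$ goes back to Donsker & Varadhan (1975), and the integration by parts is that of Hyvärinen (2005). Our quadratic identity combines these facts. The main difficulty for general $f$ is to control arbitrary ensembles, which may have holes and clusters. For this we integrate Gibbs covariances against the external field, a device familiar from spin glasses (Panchenko, 2013).

## 2 Gradient flow for the minibatch Softmin energy

For a function $h(x,\xi)$ write $\langle h\rangle=\sum_kw_k(\xi)h(x_k,\xi)$. Put $\bar x=\langle x\rangle$ and $u=x-\bar x$. Differentiating the weights gives

$$\nabla_\xi\langle h\rangle=\beta\langle h\,u\rangle+\langle\nabla_\xi h\rangle.\tag{3}$$

All divergences below are taken in $\xi$.

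### 2.1 Stability of consensus

**Theorem 2.1.** *Let $n\ge2$, and let $x_\star$ be a local minimum of $f\in C^2$ with Hessian $H_\star\succ0$. Suppose $\xi$ has a finite third moment and covariance $\Sigma\ne0$, and set*

$$\beta_c=\frac1{2\lambda_{\max}(H_\star^{-1}\Sigma)}.$$

*Then $(x_\star,\dots,x_\star)$ is a strict local minimum of $\mathcal J_\beta$ if $\beta<\beta_c$, and a saddle if $\beta>\beta_c$.*

In a well-specified exponential family, $\Sigma$ equals $H_\star$ divided by the batch size. Then $\beta_c$ is half the batch size.

### 2.2 The energy as a score-matching loss

**Assumption 2.2.** The vector $\xi$ has finite moments of all orders and a density $q\in C^1(\mathbb R^d)$. The set $\Omega=\{q>0\}$ is connected, and the score $s=\nabla\log q$ satisfies $\mathbb E|s|^2<\infty$.

When $\ell(\cdot,\xi)$ has a unique minimizer $m(\xi)$, define

$$D(x,\xi)=\ell(x,\xi)-\ell(m(\xi),\xi),\qquad p(\xi)=\sum_ke^{-\beta D(x_k,\xi)}.$$

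The *rescaled energy* and the *score error* are

$$\mathcal E_\beta(\mathbf x)=\beta^2\Big(\mathbb E\langle D\rangle-\frac d{2\beta}\Big),\qquad \mathcal F_\beta(\mathbf x)=\mathbb E\big|\nabla\log p-\nabla\log\sqrt q\big|^2.$$

Since $\mathcal J_\beta=\mathbb E\langle D\rangle+\mathbb E\,\ell(m(\xi),\xi)$, minimizing $\mathcal J_\beta$ is the same as minimizing $\mathcal E_\beta$. These definitions extend to any probability measure in place of the ensemble, with integrals in place of sums.

**Theorem 2.3 (Quadratic objectives).** *Let $f=|x|^2/2$ and $\beta>0$, and let Assumption 2.2 hold.*

1. ***(Exact identity.)*** *Every ensemble, and every probability measure, satisfies*
$$\mathcal E_\beta=\tfrac12\mathcal F_\beta-\tfrac18\mathbb E|s|^2.\tag{4}$$
2. ***(Gaussian noise.)*** *If $\xi\sim\mathcal N(0,\Sigma)$, the unique minimizer among probability measures is*
$$\mathcal N\big(0,(2\Sigma-\beta^{-1}I)_+\big),$$
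*where the positive part acts on eigenvalues.*

In this Gaussian case the threshold $\beta_c$ is therefore global. For every $n\ge2$, consensus is the optimal ensemble exactly when $\beta\le\beta_c$.

## 3 The square-root law

**Assumption 3.1.** Assumption 2.2 holds. The function $f$ is smooth, and each of its derivatives of order at least two is bounded. There is $c>0$ such that, for every $\xi\in\Omega$, the loss $\ell(\cdot,\xi)$ has a minimizer $m(\xi)$ with

$$D(x,\xi)\ge c|x-m(\xi)|^2\qquad\text{for all }x.\tag{5}$$

Condition (5) holds for any noise if $f$ is strongly convex. It also holds for non-convex $f$ with quadratic growth and a unique, nondegenerate global minimum, provided $\Omega$ lies in a small enough ball. In that case strong convexity gives (5) near the minimum, and the growth of $f$ gives it elsewhere.

The identity $D(m(\xi'),\xi)+D(m(\xi),\xi')=(\xi-\xi')\cdot(m(\xi)-m(\xi'))$ and (5) show that $m$ is Lipschitz. Also $\nabla f(m(\xi))=\xi$ and $H(\xi):=\nabla^2f(m(\xi))\succeq2cI$. Hence $m$ is a diffeomorphism from $\Omega$ onto an open set $U$, with $\nabla m=H^{-1}$. The minibatch minimizer $m(\xi)$ has density

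$$\nu(x)=q(\nabla f(x))\det\nabla^2f(x),\qquad x\in U.$$

The substitute for (4) is an identity whose remainder is of fourth order in the Gibbs fluctuation $u$.

**Lemma 3.2 (Divergence identity).** *For every ensemble,*

$$\langle D\rangle=D(\bar x,\xi)+\frac1\beta\operatorname{div}\Big[\tfrac13\langle\nabla f\rangle+\tfrac16\nabla f(\bar x)\Big]+\langle\mathcal R(\bar x,u)\rangle,$$

*where $\mathcal R$ depends only on $f$ and satisfies, uniformly in $z$,*

$$|\mathcal R(z,u)|\le C\min(|u|^4,|u|^2),\qquad\mathcal R(z,u)=-\tfrac1{72}\nabla^4f(z)[u,u,u,u]+O(|u|^5).$$

Given $\xi$, let $Z\sim\mathcal N(0,H^{-1})$, and define

$$e_\star=-\mathbb E\Big[\tfrac18s\cdot Hs+\tfrac16\nabla^3f(m)[Z,Z,s]+\tfrac1{72}\nabla^4f(m)[Z,Z,Z,Z]\Big].$$

From now on $\beta\to\infty$ along a sequence, and $\mathbf x^\beta$ is an ensemble of arbitrary size $n=n(\beta)$.

**Lemma 3.3 (Ensembles of bounded energy).** *Under Assumption 3.1, $\mathcal E_\beta(\mathbf x^\beta)$ is bounded above if and only if $\mathcal F_\beta(\mathbf x^\beta)$ is bounded. In that case:*

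1. *Every subsequence has a further subsequence along which, for almost every $\xi\in\Omega$, the Gibbs law of $\sqrt\beta(x-m(\xi))$ converges to $\mathcal N(0,H^{-1})$ with all its moments.*
2. *For a constant $C$ depending only on $f$,*
$$\tfrac c2\mathcal F_\beta-o(1)\le\mathcal E_\beta-e_\star\le C\mathcal F_\beta+o(1).$$

We measure the local density of the ensemble by

$$N_\beta(x)=\#\{k:|x_k^\beta-x|\le\beta^{-1/2}\}.$$

**Theorem 3.4 (Square-root law).** *Under Assumption 3.1:*

1. ***(Optimal energy.)*** *If $n\ge\beta^{d/2+\varepsilon}$ for a fixed $\varepsilon>0$, then $\inf\mathcal E_\beta\to e_\star$. Equivalently,*
$$\inf_{\mathbf x}\mathcal J_\beta(\mathbf x)=\mathbb E\min_x\ell(x,\xi)+\frac d{2\beta}+\frac{e_\star+o(1)}{\beta^2}.$$
*If $n=O(\beta^{d/2})$, then $\inf\mathcal E_\beta\to\infty$.*
2. ***(Optimal ensembles.)*** *For any sizes $n(\beta)$, we have $\mathcal E_\beta(\mathbf x^\beta)\to e_\star$ if and only if $\mathcal F_\beta(\mathbf x^\beta)\to0$.*
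3. ***(Density.)*** *If $\mathcal E_\beta(\mathbf x^\beta)\to e_\star$, there are constants $\kappa_\beta>0$ such that*
$$\frac{N_\beta(x)}{\kappa_\beta}\longrightarrow\sqrt{\nu(x)}\qquad\text{in }\nu\text{-probability}.\tag{6}$$
*For $d\le2$ this also holds in $L^1_{\rm loc}(U)$. The numbers of particles in two closed cubes $A,A'\subset U$ then have limiting ratio $\int_A\sqrt\nu\big/\int_{A'}\sqrt\nu$.*

The algorithm of Anonymous (2026) keeps its particles in a box $\mathcal B$. With reflection at the boundary, (2) has invariant law $\pi_\beta\propto e^{-n\mathcal J_\beta/\sigma}$ on $\mathcal B^n$.

**Corollary 3.5 (Equilibrium of the swarm).** *Let Assumption 3.1 hold, and let $\mathcal B$ be a compact box whose interior contains $\overline U$. Suppose $n\ge\beta^{d/2+\varepsilon}$ and $\sigma\beta^2\log\beta\to0$. Then there are sets $\mathcal G_\beta$ with $\pi_\beta(\mathcal G_\beta)\to1$ such that (6) holds for every choice of $\mathbf x^\beta\in\mathcal G_\beta$.*

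*Remark 3.6 (Comparison with the hard minimum and log-sum-exp).* Take $f=|x|^2/2$. Sending $\beta\to\infty$ at fixed $n$ gives the $k$-means objective, whose large-$n$ density exponent is $d/(d+2)$. Theorem 3.4 gives the exponent $1/2$, so the two limiting procedures agree only for $d=2$. The averaged log-sum-exp energy equals $-\beta^{-1}\mathbb E\log p$ up to a constant. It is a likelihood, with target $p\propto q$ and exponent $1$.

## 4 Dependence on the ensemble size

Let $d=1$, $f=x^2/2$ and $\xi\sim\mathcal N(0,1)$. By (4), minimizing the energy means minimizing $\mathcal F_\beta$. Call $\mathbf x^\beta$ *asymptotically optimal* if

$$\mathcal F_\beta(\mathbf x^\beta)\le(1+o(1))\inf\mathcal F_\beta+o(1),$$

where the infimum is over ensembles of the same size. Set

$$n_c=\sqrt{\beta/8}\,\log\beta,\qquad R^2=4\sqrt2\,n/\sqrt\beta.$$

**Theorem 4.1 (Three regimes).** *Let $\beta,n\to\infty$, let $\mathbf x^\beta$ be asymptotically optimal, and fix $\varepsilon\in(0,1)$.*

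1. ***(Quantization.)*** *If $n=o(\sqrt\beta)$, the empirical measure of the particles converges weakly to $\mathcal N(0,3)$.*
2. ***(Semicircle.)*** *If $n/\sqrt\beta\to\infty$ and $n\le n_c$, the empirical measure of the points $x_k^\beta/R$ converges weakly to $\frac2\pi\sqrt{(1-v^2)_+}\,\mathrm dv$. If moreover $n\le(1-\varepsilon)n_c$, then*
$$\inf\mathcal F_\beta=\beta e^{-(1+o(1))R^2/2}\longrightarrow\infty.$$
3. ***(Square root.)*** *If $n\ge(1+\varepsilon)n_c$, then $\inf\mathcal F_\beta\to0$, and (6) holds with profile proportional to the $\mathcal N(0,2)$ density.*

In the middle regime the swarm becomes arbitrarily wider than the noise, since $R\to\infty$. The reason is that a discrete ensemble leaves ripples in $p$, which are exponentially small in the squared particle density. Balancing them against the Gaussian weight produces the semicircle. At $n_c$ the ripples become negligible and the square-root profile appears.

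## 5 Conclusion

A shared minibatch changes what the Softmin swarm computes. Above an explicit threshold, consensus is unstable. At low temperature, large optimal ensembles represent the square root of the density of the minibatch minimizer. In the scalar Gaussian case we determined the number of particles this takes, including its leading constant.

### 5.1 Limitations and future work

Our results concern the averaged energy and the equilibrium of (2). We prove no mixing time or finite-step error bound, and we report no experiments. The noise is additive, so minibatches with random Hessians are not covered. The law (6) fixes relative densities only, because the energy barely sees particles far from $U$. For $d\ge3$ it does not exclude many particles gathering in a set of vanishing volume. The sharp ensemble size for $d\ge2$ remains open.

## A Technical proofs

Constants $C$ may change from line to line, and never depend on $\beta$ or $n$. If $F$ is a locally Lipschitz vector field on $\mathbb R^d$ and $F,\nabla F$ have polynomial growth, then

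$$\mathbb E\operatorname{div}F=-\mathbb E[F\cdot s].\tag{7}$$

To see this, integrate by parts against a cutoff at infinity. The cutoff can be removed because $\nabla q=0$ outside $\Omega$, and $|F||\nabla q|$ is integrable by Cauchy–Schwarz. When $F$ involves $m$, we first extend $m$ to a Lipschitz map on $\mathbb R^d$.

### A.1 Proofs of Section 2

*Proof of Theorem 2.1.* Consider the Gibbs average of numbers $l_1,\dots,l_n$ as a function of $\beta$. Its first derivative is minus their Gibbs variance, and its second is their third Gibbs cumulant. Expanding at $\beta=0$, it equals

$$\bar l-\frac\beta n\sum_k(l_k-\bar l)^2+O\big(\beta^2\max_{j,k}|l_j-l_k|^3\big),$$

where $\bar l$ is the arithmetic mean. Take $l_k=\ell(x_\star+v_k,\xi)$, whose range is $O((1+|\xi|)|\mathbf v|)$, and average over $\xi$. With $\bar v=n^{-1}\sum_kv_k$, this gives

$$n\mathcal J_\beta=nf(x_\star)+\frac n2\bar v\cdot H_\star\bar v+\frac12\sum_k(v_k-\bar v)\cdot(H_\star-2\beta\Sigma)(v_k-\bar v)+o(|\mathbf v|^2).$$

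The quadratic form is positive definite for $\beta<\beta_c$ and indefinite for $\beta>\beta_c$. □

*Proof of Theorem 2.3. Part 1.* Here $m=\xi$ and $D=|x-\xi|^2/2$. It suffices to treat a probability measure $\mu$. Jensen's inequality gives $e^{\beta\langle D\rangle}\le\langle e^{\beta D}\rangle=1/p$, so $\langle D\rangle$ grows at most quadratically in $\xi$. Thus (7) applies to $g:=\nabla\log p=\beta(\bar x-\xi)$. By (3),

$$\langle|u|^2\rangle=\beta^{-1}\operatorname{div}\bar x=d/\beta+\beta^{-2}\operatorname{div}g.$$

Since $2\langle D\rangle=|\bar x-\xi|^2+\langle|u|^2\rangle$, we get $2\mathcal E_\beta=\mathbb E[|g|^2-g\cdot s]$. Completing the square gives (4).

*Part 2.* Rotate so that $\Sigma$ is diagonal, and put $\gamma_i=1-1/(2\beta\Sigma_{ii})$. Then

$$\mathcal F_\beta=\beta^2\sum_i\mathbb E(\bar x_i-\gamma_i\xi_i)^2.$$

If $\gamma_i>0$, the $i$-th expectation vanishes exactly when $\bar x_i=\gamma_i\xi_i$. If $\gamma_i\le0$, it is at least $\gamma_i^2\Sigma_{ii}+\mathbb E\bar x_i^2$, because

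$$\mathbb E[\bar x_i\xi_i]=\beta\Sigma_{ii}\mathbb E\langle u_i^2\rangle\ge0.$$

So each term has a lower bound that is attained exactly when $\bar x_i=(\gamma_i)_+\xi_i$. A centered product Gaussian with variances $t_i$ has $\bar x_i=\beta t_i\xi_i/(1+\beta t_i)$. The stated measure therefore attains every bound. It is unique because $\bar x(\cdot)$ determines the Laplace transform of $e^{-\beta f}\mu$ up to a constant factor. □

### A.2 Proofs of Section 3

*Proof of Lemma 3.2.* Define

$$\mathcal R(z,u)=f(z+u)-f(z)-\tfrac23\nabla f(z)\cdot u-\tfrac13\nabla f(z+u)\cdot u-\tfrac16\nabla^2f(z)[u,u].$$

Its Taylor coefficients of orders one to three vanish, and the fourth is $\frac1{24}-\frac1{18}=-\frac1{72}$. Boundedness of the second, fourth and fifth derivatives of $f$ gives both estimates.

Since $\langle u\rangle=0$, we have $\langle D\rangle-D(\bar x,\xi)=\langle f\rangle-f(\bar x)$. By (3),

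$$\operatorname{div}\langle\nabla f\rangle=\beta\langle\nabla f(x)\cdot u\rangle,\qquad\operatorname{div}[\nabla f(\bar x)]=\beta\langle\nabla^2f(\bar x)[u,u]\rangle.$$

Taking the Gibbs average of $\mathcal R(\bar x,u)$ now gives the identity. □

*Proof of Lemma 3.3.* Write

$$y=x-m,\qquad\bar y=\bar x-m,\qquad\omega=\min(|u|^4,|u|^2),\qquad b=\langle\nabla f\rangle-\nabla f(\bar x).$$

Since $\nabla_\xi D=-y$, we have $g:=\nabla\log p=\beta\bar y$. Introduce

$$X=\beta^2\mathbb E\langle\omega\rangle,\qquad Y=\mathbb E|g|^2,\qquad T=\beta\langle\min(|y|^3,|y|)\rangle.$$

Both $X$ and $Y$ are finite for each ensemble, and $Y$ is bounded along the sequence exactly when $\mathcal F_\beta$ is.

The function $\psi(t)=\min(t^2,t)$ is 2-Lipschitz, and $\psi(|u|)^2=\omega$. Taylor's formula and $\langle u\rangle=0$ give $|b|\le C\langle\psi(|u|)\rangle$. Also $T\le\beta\langle\psi(|y|)\rangle\le\beta\langle\psi(|u|)\rangle+2|g|$. Hence, in $L^2(q)$,

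$$\|\beta b\|_2\le C\sqrt X,\qquad\|T\|_2\le\sqrt X+2\sqrt Y.\tag{8}$$

The vector field in Lemma 3.2 equals $\frac12\xi+\frac12(\nabla f(\bar x)-\xi)+\frac13b$. Its first term has divergence $d/2$. Applying (7) to the other two gives

$$\mathcal E_\beta=\mathbb E\Big[\beta^2D(\bar x,\xi)-\tfrac\beta2(\nabla f(\bar x)-\xi)\cdot s\Big]-\tfrac13\mathbb E[\beta b\cdot s]+\beta^2\mathbb E\langle\mathcal R\rangle.\tag{9}$$

*Step 1: a moment inequality.* For $0\le L\le\beta/2$ let $h(t)=(\min(t^2,1)-L/\beta)_+$ and $\phi(y)=h(|y|)y$. Then

$$(\phi(y)-\phi(\bar y))\cdot u=\frac{h(|y|)+h(|\bar y|)}2|u|^2+\frac{h(|y|)-h(|\bar y|)}2(|y|^2-|\bar y|^2)\ge\tfrac12h(|u|/2)|u|^2,$$

because $h$ is nondecreasing and $\max(|y|,|\bar y|)\ge|u|/2$. The right side is at least $\omega/16$ when $\beta|u|^2\ge8L$.

By (3) and $\langle u\rangle=0$, for almost every $\xi\in\Omega$,

$$\beta\langle(\phi(y)-\phi(\bar y))\cdot u\rangle=\operatorname{div}\langle\phi(y)\rangle+\langle\operatorname{tr}(\nabla\phi(y)H^{-1})\rangle.$$

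Moreover $\beta\langle|\phi(y)|\rangle\le T$ and $\|\nabla\phi(y)\|\le3|y|^2\mathbf 1_{\{\beta|y|^2\ge L\}}$. Multiplying by $\beta$ and using (7),

$$\beta^2\mathbb E\langle\omega\mathbf 1_{\{\beta|u|^2\ge8L\}}\rangle\le C\,\mathbb E[T|s|]+C\beta\,\mathbb E\langle|y|^2\mathbf 1_{\{\beta|y|^2\ge L\}}\rangle.\tag{10}$$

*Step 2: coercivity.* Take $L=0$. Since $|u|^2\le\sqrt\omega+\omega$,

$$\beta\,\mathbb E\langle|y|^2\rangle\le Y/\beta+\sqrt X+X/\beta.$$

With (8) and (10), this gives $X\le C(1+\sqrt Y+Y/\beta)$ for large $\beta$. By (5), (8) and (9),

$$\mathcal E_\beta\ge cY-C(\sqrt Y+\sqrt X+X)\ge\tfrac c2Y-C.$$

The same estimates give $\mathcal E_\beta\le C(1+Y)$. This proves the stated equivalence. From now on $X$ and $Y$ are bounded.

*Step 3: the Gibbs law is asymptotically Gaussian.* Fix $\theta\in\mathbb R^d$ and put $\xi_t=\xi+t\theta/\sqrt\beta$. The gradient of $\log\sum_ke^{-\beta\ell(x_k,\xi)}$ is $\beta\bar x$. So, for $\xi$ in a compact subset of $\Omega$ and large $\beta$,

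$$\log\langle e^{\sqrt\beta\,\theta\cdot y}\rangle=\int_0^1\theta\cdot\Big(\frac{g(\xi_t)}{\sqrt\beta}+\sqrt\beta\,\big(m(\xi_t)-m(\xi)\big)\Big)\mathrm dt.$$

The functions $g$ are bounded in $L^2_{\rm loc}(\Omega)$. Hence the right side converges to $\frac12\theta\cdot H^{-1}\theta$ in $L^2_{\rm loc}(\Omega)$.

Along a diagonal subsequence, it converges for almost every $\xi$ and all rational $\theta$. By convexity it then converges for all $\theta$. Convergence of moment generating functions proves assertion 1. The same limit holds for $\sqrt\beta\,u$, and $\bar x\to m$ almost everywhere. It suffices to prove assertion 2 along such subsequences.

*Step 4: the last two terms of (9).* By Step 3 and Taylor's formula, almost everywhere,

$$T\to0,\qquad\beta b\to\tfrac12\mathbb E\big[\nabla^3f(m)[Z,Z,\cdot]\,\big|\,\xi\big],\qquad\beta^2\langle\mathcal R\rangle\to-\tfrac1{72}\mathbb E\big[\nabla^4f(m)[Z,Z,Z,Z]\,\big|\,\xi\big].$$

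By (8), the first two limits also hold weakly in $L^2(q)$. They may therefore be integrated against $|s|$ and $s$.

The third limit needs uniform integrability. Either $|y|\le2|\bar y|$ or $|y|\le2|u|$. Also $\beta|u|^2\le4\beta^2\omega/L$ whenever $\beta|u|^2\ge L/4$. For fixed $L>0$ it follows that

$$\beta\,\mathbb E\langle|y|^2\mathbf 1_{\{\beta|y|^2\ge L\}}\rangle\le4Y/\beta+16X/L.$$

So the left side of (10) has limit superior at most $C/L$. The remaining part of $\beta^2\langle\omega\rangle$ is at most $64L^2$ pointwise. Thus $\beta^2\langle\omega\rangle$ is uniformly integrable, and so is $\beta^2\langle\mathcal R\rangle$. The last two terms of (9) converge to the last two terms of $e_\star$.

*Step 5: the first term of (9).* Set

$$H_1=2\int_0^1(1-t)\nabla^2f(m+t\bar y)\,\mathrm dt,\qquad H_2=\int_0^1\nabla^2f(m+t\bar y)\,\mathrm dt.$$

Both are bounded and tend to $H$ almost everywhere. With $\zeta=g-s/2$, the first integrand in (9) is

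$$\tfrac12g\cdot H_1g-\tfrac12s\cdot H_2g=\tfrac12\zeta\cdot H_1\zeta-\tfrac18s\cdot H_1s+\tfrac12s\cdot(H_1-H_2)g.$$

Dominated convergence and Cauchy–Schwarz now give

$$\mathcal E_\beta=e_\star+\tfrac12\mathbb E[\zeta\cdot H_1\zeta]+o(1).$$

As $\mathcal F_\beta=\mathbb E|\zeta|^2$, the upper bound follows. For the lower bound, $H_1\succeq cI$ outside an event of vanishing probability. On that event (5) still gives $g\cdot H_1g\ge2c|g|^2$, and hence $\zeta\cdot H_1\zeta\ge c|\zeta|^2-C|s|^2$. The integral of $|s|^2$ over the event tends to zero. □

*Proof of Theorem 3.4.* Lemma 3.3 gives Part 2. It also gives $\liminf\mathcal E_\beta(\mathbf x^\beta)\ge e_\star$ for every sequence of ensembles.

*Part 1, large ensembles.* The infimum is nonincreasing in $n$. Indeed, surplus particles can be sent to infinity, with dominated convergence justified by $0\le\langle D\rangle\le D(x_1,\xi)+\beta^{-1}\log n$. So it suffices to use at most $n$ particles.

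Fix $a\in C_c^\infty(\mathbb R^d)$. Writing $x=(x^1,x')$, the map

$$S(x)=\Big(\int_0^{x^1}e^{a(t,x')}\,\mathrm dt,\ x'\Big)$$

is a diffeomorphism with Jacobian $e^a$. Both $S$ and $S^{-1}$ have bounded derivatives of each positive order. Choose $\delta>0$ with $2d\delta<\varepsilon$, and put $\tau=\beta^{-1/2-\delta}$. Place particles at the points of $S^{-1}(\tau\mathbb Z^d)$ of norm at most $\beta^\delta$. There are $O(\beta^{d/2+2d\delta})=o(n)$ of them.

For a Schwartz function $F$ and an integer $j>d$, Poisson summation gives

$$\Big|\tau^d\sum_{k\in\mathbb Z^d}F(\tau k)-\int F\Big|\le C_j\tau^j\max_{|\alpha|=j}\|\partial^\alpha F\|_{L^1}.$$

Apply this to $e^{-\beta D}$ and $\sqrt\beta\,ye^{-\beta D}$, composed with $S^{-1}$. Their $j$-th derivatives are bounded by $C_j\beta^{j/2}(1+\sqrt\beta|y|)^{j+1}e^{-c\beta|y|^2}$. The errors are therefore $O(\beta^{-d/2-j\delta})$ for every $j$, while $\int e^{a-\beta D}\,\mathrm dx$ has order $\beta^{-d/2}$.

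If $|m(\xi)|\le\beta^\delta/2$, the omitted lattice points contribute an exponentially small amount. Uniformly in such $\xi$,

$$\nabla\log p=\beta\frac{\int y\,e^{a-\beta D}\,\mathrm dx}{\int e^{a-\beta D}\,\mathrm dx}+o(1)=H^{-1}\nabla\big(a-\tfrac12\log\det\nabla^2f\big)(m)+o(1).$$

The second equality is Laplace's expansion. In the variable $z=\sqrt\beta\,y$, the first correction to the Gaussian weight is $\beta^{-1/2}(\nabla a\cdot z-\frac16\nabla^3f[z,z,z])$. Assumption 3.1 makes the remainder uniform in $\xi$.

For the other $\xi$ we have $|\nabla\log p|\le3\beta|m|$. They contribute $o(1)$ to $\mathcal F_\beta$, because $m(\xi)$ has all moments. Since $s=H^{-1}\nabla(\log\nu-\log\det\nabla^2f)(m)$, we obtain

$$\limsup\mathcal F_\beta\le(2c)^{-2}\int\big|\nabla a-\tfrac12\nabla\log\nu\big|^2\nu\,\mathrm dx.\tag{11}$$

This can be made arbitrarily small. The function $W=\frac12\log\nu$ has $\nabla W\in L^2(\nu)$. Replace it by $\min((W+M)_+,2M)$ with $M$ large, and multiply by a cutoff at a sufficiently large radius. The result is Lipschitz with compact support in $U$, and its gradient is close to $\nabla W$ in $L^2(\nu)$. Take $a$ to be a mollification of it. Lemma 3.3 then gives $\inf\mathcal E_\beta\to e_\star$.

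*Part 1, small ensembles.* Suppose $\mathcal E_\beta(\mathbf x^\beta)$ is bounded above along a subsequence. Measures with boundedly many support points in the unit ball cannot converge to a nondegenerate Gaussian. By Lemma 3.3, $N_\beta\to\infty$ almost everywhere on $U$ along a further subsequence. If $V_d$ is the volume of the unit ball, Fatou's lemma gives

$$V_d\,n\beta^{-d/2}=\int N_\beta\,\mathrm dx\to\infty.$$

This excludes $n=O(\beta^{d/2})$.

*Part 3.* By Part 2, $\nabla\log(p/\sqrt q)\to0$ in $L^2_{\rm loc}(\Omega)$. Since $\Omega$ is connected, Poincaré's inequality on chains of overlapping balls gives constants $c_\beta>0$ with

$$\log\frac p{c_\beta\sqrt q}\to0\quad\text{in }H^1_{\rm loc}(\Omega).\tag{12}$$

By the definition of the weights,

$$N_\beta(m(\xi))=p(\xi)\,\big\langle e^{\beta D}\mathbf 1_{\{\sqrt\beta|y|\le1\}}\big\rangle.$$

On this ball, $\beta D=\frac\beta2y\cdot Hy+O(\beta^{-1/2})$. By Lemma 3.3, the Gibbs average converges in probability to $V_d(2\pi)^{-d/2}\sqrt{\det H}$. Since $q\det H=\nu\circ m$, this proves (6) with $\kappa_\beta=V_d(2\pi)^{-d/2}c_\beta$.

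For $d\le2$, a bounded set in $H^1$ of a ball has exponentials bounded in $L^2$, by Sobolev embedding for $d=1$ and by Trudinger (1967) for $d=2$. Since $N_\beta\circ m\le Cp$, (12) makes $N_\beta/\kappa_\beta$ locally uniformly integrable. This gives convergence in $L^1_{\rm loc}(U)$. Integrating over slightly smaller and larger cubes gives the ratio of counts. □

*Proof of Corollary 3.5.* Repeat the lattice construction with $\tau=C_0n^{-1/d}$, keeping the points in $\mathcal B$. Choose $C_0$ so that there are at most $n$ of them, and put the surplus particles at a corner of $\mathcal B$. The Poisson estimate still applies because $\tau\le C_0\beta^{-1/2-\varepsilon/d}$.

The omitted and surplus points lie at a fixed positive distance from $U$. After multiplication by $\tau^d$, their contributions are exponentially small. Hence (11) holds again, and $\min_{\mathcal B^n}\mathcal E_\beta\to e_\star$.

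Both $\Omega$ and $\mathcal B$ are bounded, so $\sum_k|\nabla_{x_k}\mathcal J_\beta|\le C\beta$ on $\mathcal B^n$. Thus $\mathcal E_\beta$ is $C\beta^3$-Lipschitz in the maximum norm. The set where it is within $1/\beta$ of its minimum has volume at least $(C\beta^4)^{-nd}$. Consequently

$$\pi_\beta\Big(\mathcal E_\beta>\min_{\mathcal B^n}\mathcal E_\beta+\beta^{-1}+\delta\Big)\le(C\beta^4)^{nd}e^{-n\delta/(\sigma\beta^2)}.$$

With $\delta=(\sigma\beta^2\log\beta)^{1/2}$, both $\delta$ and the right side tend to zero. Let $\mathcal G_\beta$ be the complementary event and apply Theorem 3.4. □

### A.3 Proofs of Section 4

Let $\varphi$ be the standard normal density, and set

$$t_k=\sqrt\beta\,x_k,\qquad P(t)=\sum_k\varphi(t-t_k),\qquad G=\mathbb E\big[(P'/P)^2(\sqrt\beta\,\xi)\big].$$

Then $\int P=n$, and the triangle inequality gives

$$\big|\sqrt{\mathcal F_\beta}-\sqrt{\beta G}\big|\le\tfrac12.\tag{13}$$

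Suppose each unit interval contains at most $M$ of the $t_k$, and let $\Delta(t)=\min_k|t-t_k|$. At most $2M$ points lie at a distance in $[\Delta+j,\Delta+j+1)$ from $t$, and each has Gibbs weight at most $e^{-j^2/2}$. Since $P'/P$ is the Gibbs average of $t_k-t$,

$$|P'/P|\le\Delta+CM.\tag{14}$$

**Lemma A.1 (A flat sum of Gaussians is dense).** *Suppose $\log P$ has oscillation at most $e^{-K^2/2}$ on an interval $I$ of length at least $2K^2+4$. Then $P\ge(1-o(1))K/(2\pi)$ on $I$ as $K\to\infty$, uniformly over ensembles.*

*Proof.* At the midpoint $t$ of $I$, the ratio $(P(t+1)+P(t-1))/(2P(t))$ is at most 2. It is also the Gibbs average of $e^{-1/2}\cosh(t_k-t)$. As $e^{-1/2}\cosh2>2$, some $t_k$ lies within distance 2 of $t$. Translate it to the origin, so that $[-K^2,K^2]\subset I$.

The function $Q=P/P(0)-1$ is entire, and $|P(t+iy)|\le e^{y^2/2}P(t)$. For real $|t|\le K^2$ we thus have $|Q(t)|\le2e^{-K^2/2}$ and $|Q(t+iy)|\le3e^{y^2/2}$. It follows that

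$$Q(z)\exp(K^2/2+iKz-z^2/K^2)$$

has modulus at most $3e$ on all four sides of the rectangle $[-K^2,K^2]+i[0,K]$. The maximum principle and conjugate symmetry give

$$e^{-y^2/2}|Q(iy)|\le9e^{-(K-|y|)^2/2},\qquad|y|\le K.$$

Now integrate the identity $\sum_k\varphi(t_k)e^{iyt_k}=e^{-y^2/2}P(iy)$ against $(1-|y|/K)_+$. The Fourier transform of this weight is the nonnegative Fejér kernel, which equals $K$ at the origin. Keeping only the particle at the origin on the left,

$$K/\sqrt{2\pi}\le P(0)\big(\sqrt{2\pi}+18/K\big).$$

The oscillation bound extends the estimate to all of $I$. □

In the next two lemmas, $\rho\to\infty$ and $\rho^2\le3\log\beta$.

**Lemma A.2 (Lower bound).** *If $G\le e^{-\rho^2/2}$, then for every fixed closed interval $A\subset(-1,1)$,*

$$\int_{\rho\sqrt\beta A}P\ge(1-o(1))\frac{\rho^2\sqrt\beta}{4\sqrt2}\int_A\frac2\pi\sqrt{1-v^2}\,\mathrm dv.$$

*In particular $\rho\le(1+o(1))R$.*

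*Proof.* Let $v_0=\max_A|v|$. Bounding the Gaussian weight from below,

$$\int_{\rho\sqrt\beta A}(P'/P)^2\le\sqrt{2\pi\beta}\,e^{-\rho^2(1-v_0^2)/2}.$$

Cut $\rho\sqrt\beta A$ into intervals of length $2\rho^2$, discarding a remainder. Their number has order $\sqrt\beta/\rho$. By Markov's inequality, on all but a fraction $O(1/\rho)$ of them the integral of $(P'/P)^2$ is at most $\rho^2e^{-\rho^2(1-v_0^2)/2}$.

On each such interval, Cauchy–Schwarz bounds the oscillation of $\log P$ by $\sqrt2\rho^2e^{-\rho^2(1-v_0^2)/4}$. Lemma A.1 applies with $K\sim\rho\sqrt{(1-v_0^2)/2}$, and gives

$$\int_{\rho\sqrt\beta A}P\ge(1-o(1))\frac{\rho^2\sqrt\beta}{2\sqrt2\,\pi}|A|\sqrt{1-v_0^2}.$$

Apply this to the pieces of a fixed partition of $A$, then refine the partition. Letting $A$ exhaust $(-1,1)$ and using $\int P=n$ gives the last claim. □

**Lemma A.3 (Construction).** *Fix $\delta>0$ and a nonnegative $a\in C_c^\infty(\mathbb R)$. For large $\beta$ there is an ensemble of at most $(1+\delta)\rho^2\sqrt\beta/(4\sqrt2)$ particles with*

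$$\mathbb E\big|(\log p)'-a'\big|^2\le C\beta\rho^9e^{-\rho^2/2}+o(1).$$

*Proof.* Choose a smooth positive function $r$, constant outside a compact set, with $r(v)\ge\sqrt{(1-v^2)_+}$ and $\int_{-1-\delta}^{1+\delta}r\le\pi/2+\delta$. Set

$$\lambda(t)=\frac\rho{2\sqrt2\,\pi}\,r\Big(\frac t{\rho\sqrt\beta}\Big)e^{a(t/\sqrt\beta)}.$$

For $k\in\mathbb Z$ define $t_k$ by $\int_0^{t_k}\lambda=k$, and keep the points with $|t_k|\le(1+\delta)\rho\sqrt\beta$. With $j_0=\lceil\sqrt\beta\rceil$, add tail particles at

$$x=\pm\big((1+\delta)\rho+\log(j_0/j)\big),\qquad1\le j\le j_0.$$

The total number is at most $(1+2\delta/\pi)\rho^2\sqrt\beta/(4\sqrt2)+O(\rho\sqrt\beta)$, as required.

*The bulk.* Let $t=\sqrt\beta\,\xi$ with $|\xi|\le\rho$. Restoring the omitted points and removing the tail particles changes $P(t)$ and $P'(t)$ by $O(e^{-\beta})$. Uniformly on $\mathbb R$, the function $\lambda$ has order $\rho$, with $(\log\lambda)'=O(\beta^{-1/2})$ and $(\log\lambda)''=O(\beta^{-1})$.

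Put $\theta=(\log\lambda)'(t)$ and $z_k=(k-\int_0^t\lambda)/\lambda(t)$. Taylor's formula for the inverse of $\int_0^{\,\cdot}\lambda$ gives

$$t_k-t=z_k-\tfrac12\theta z_k^2+O(|z_k|^3/\beta).$$

Also $t_k-t$ and $z_k$ have the same sign and comparable size. Hence, for $\chi(z)=\varphi(z)$ or $\chi(z)=z\varphi(z)$, and some $c'>0$,

$$\chi(t_k-t)=\chi(z_k)-\tfrac12\theta z_k^2\chi'(z_k)+O(\beta^{-1}e^{-c'z_k^2}).$$

The $z_k$ form a progression of step $1/\lambda(t)$. The integrals of $\chi-\frac12\theta z^2\chi'$ in the two cases are $1$ and $\theta$. By Poisson summation, $P/\lambda$ and $P'/\lambda$ equal these values up to $O(\lambda^4e^{-2\pi^2\lambda^2}+\beta^{-1})$, which tends to zero uniformly.

Now $2\pi^2\lambda(t)^2\ge(\rho^2-\xi^2)/4$ and $\sqrt\beta\,\theta=a'(\xi)+O(1/\rho)$. Therefore

$$(\log p)'(\xi)=a'(\xi)+O\big(\sqrt\beta\,\rho^4e^{-(\rho^2-\xi^2)/4}\big)+o(1).$$

Squaring and integrating against $\varphi$ over $|\xi|\le\rho$ gives the required bound there.

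*The tails.* Each unit interval in $t$ contains $O(\rho)$ points. The choice of tail particles gives $\Delta(\sqrt\beta\,\xi)\le Ce^{|\xi|-\rho}$ for $|\xi|>\rho$. By (14), this region contributes at most $C\beta\rho^2e^{-\rho^2/2}$. □

*Proof of Theorem 4.1.* Recall that the optimal energy is nonincreasing in $n$.

*Part 1.* Let $\mathcal Q(\mathbf x)=\mathbb E\min_k|x_k-\xi|^2$, with minimum $\mathcal Q_n$ over $n$ points. We use two results of Graf & Luschgy (2000, Theorems 6.2 and 7.5). First, $n^2\mathcal Q_n$ has a positive finite limit. Second, point sets with $\mathcal Q\sim\mathcal Q_n$ have empirical measures converging to the law with density proportional to $\varphi^{1/3}$, which is $\mathcal N(0,3)$. By the first result, such an ensemble has $n-o(n)$ distinct points, so repetitions do not matter.

Round an optimal quantizer to the grid $\beta^{-1/2}\mathbb Z$ and delete repetitions. By (13) and (14),

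$$\sqrt{\inf\mathcal F_\beta}\le\beta\sqrt{\mathcal Q_n}+C\sqrt\beta.$$

Conversely, (4) gives $\mathcal Q(\mathbf x)\le2\mathbb E\langle D\rangle\le\beta^{-2}\mathcal F_\beta(\mathbf x)+\beta^{-1}$. Since $\beta\mathcal Q_n\to\infty$, it follows that $\mathcal Q(\mathbf x^\beta)\sim\mathcal Q_n$.

*Part 2.* Here $R\to\infty$ and $R^2\le2\log\beta$, so $\beta e^{-R^2/2}\ge1$. Apply Lemma A.3 with $a=0$ and $\rho^2=R^2/(1+\delta)$, then let $\delta\downarrow0$. This gives

$$\inf\mathcal F_\beta\le\beta e^{-(1-o(1))R^2/2}.$$

By (13), $\mathbf x^\beta$ satisfies the hypothesis of Lemma A.2 for some $\rho\sim R$. Rescale the probability measure $P(t)\,\mathrm dt/n$ by $R\sqrt\beta$. In the limit it gives each interval in $(-1,1)$ at least its semicircle mass. As both measures have total mass one, it converges to the semicircle law.

This rescaled measure is the empirical measure of the points $x_k^\beta/R$, convolved with a Gaussian of vanishing variance. The empirical measure therefore has the same limit.

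The last claim of Lemma A.2 also shows that every sequence of ensembles of size $n$ has $G\ge e^{-(1+o(1))R^2/2}$. If $n\le(1-\varepsilon)n_c$, then $\beta G\to\infty$, and (13) gives the stated asymptotics.

*Part 3.* Choose $\delta\in(0,\frac12)$ with $(1+\delta)^2<1+\varepsilon$, and apply Lemma A.3 with $\rho^2=2(1+\delta)\log\beta$. The ensemble has at most $n$ particles, and $\beta\rho^9e^{-\rho^2/2}\to0$. Hence

$$\limsup_{\beta\to\infty}\,\inf\mathcal F_\beta\le\mathbb E\big(a'(\xi)+\xi/2\big)^2.$$

Taking $a$ to be a mollification of $(M-\xi^2/4)_+$, with $M$ large, makes the right side arbitrarily small. Thus $\mathcal F_\beta(\mathbf x^\beta)\to0$, and Theorem 3.4 gives (6). □
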